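# Minimax Signal Strength for Confounder-adjusted Variable Selection in Survival Analysis with Unbounded Censoring Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study gene selection in the partially linear accelerated failure time model when the number $p$ of genes may grow exponentially with the sample size $n$ and the censoring weights may be unbounded. We assume mean-zero errors, Stute's censoring condition with a continuous censoring law, and a small-ball condition on the covariates. Let the inverse-weighted response have a bounded $q$th moment, $1<q\le2$, with one further integrability condition if $q=2$. For smooth additive confounder effects, we show that the minimax signal strength for exact selection is $(\log p/n)^{1-1/q}$. Above it, each coefficient is estimated at the optimal rate $n^{-(1-1/q)}$. With a regular design and few active genes, each confounder effect is estimated at the optimal rate $n^{-(4/5)(1-1/q)}$. For an $\alpha$-Hölder effect of $d$ confounders, $\alpha\le1$, which need not be additive, a second threshold appears, and we determine it as well under a bounded confounder density and a conditional small-ball condition. The general selector searches over subsets. In the additive model, linear programs suffice if the design columns have bounded mean squares and at most a small multiple of $(n/\log p)^{1/2}$ genes are active.

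**Key words and phrases:** Accelerated failure time model; Confounder adjustment; Kaplan–Meier weights; Minimax rate; Variable selection.

## 1 Introduction

Survival studies with expression data usually record a few clinical variables along with thousands of genes. How weak a gene effect can still be identified depends on the number of genes, on the adjustment for the clinical variables, and on how often long survivors are followed until failure. We quantify these three influences jointly.

Xia et al. [2016] combined Kaplan–Meier weighted least squares, additive splines of dimension $M_n$ and the SCAD penalty in an accelerated failure time (AFT) model. Their Theorem 1 concerns the genes that remain after screening. It states selection consistency when the tuning parameter dominates $\max\{(M_n/n)^{1/2},\rho_n\}$, where $\rho_n$ is the spline error. It gives the same rate for the coefficients and the confounder effects. Over their second-order Sobolev class this rate is at best $n^{-2/5}$. It shows no dependence on the number of genes or on the censoring.

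Other work on penalized Kaplan–Meier least squares includes Huang et al. [2006], Hu and Chai [2013] and Chai et al. [2019]. For the linear model, Feng et al. [2020] obtained a $(\log p/n)^{1/2}$ bound with bounded covariates and sub-Gaussian errors that are independent of the weights. Li et al. [2025] assumed incoherence and a deterministic noise bound. Okuno et al. [2026] gave root-$n$ inference for an exposure effect in a partially linear AFT model with errors independent of the covariates. The inequalities of Goldberg [2019] need a positive probability of being at risk at the end of the study. We know of no minimax theory for selection when the censoring weights are unbounded.

We strengthen Theorem 1 of Xia et al. [2016], using their model and weights but a different estimator. We replace their eigenvalue condition by a small-ball condition and take the censoring law to be continuous. Our selection bound applies to all $p$ genes, allows order $n$ basis functions, and needs only a first moment of the response. Under a $q$th moment condition on the weighted response, we obtain matching upper and lower bounds for all three parts of their theorem, the last under a regular design and with few active genes. For Hölder confounding we also find the point at which adjustment begins to raise the selection threshold.

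Several ingredients are known. The transformed response is due to Koul et al. [1981]. Optimized linear weights appear in Javanmard and Montanari [2014] and Zubizarreta [2015], and the program (4) below is the penalized recovery of Juditsky and Nemirovski [2011]. We use the small-ball method of Koltchinskii and Mendelson [2015], tests of a model against its enlargements as in Baraud et al. [2003], and the $\ell_1$–$\ell_2$ splitting of Montgomery-Smith [1990]. The exponent $1-1/q$ is familiar from uncensored heavy-tailed problems (Devroye et al. [2016], Sun et al. [2020], Tajdini et al. [2026]). Differencing within cells, and lower bounds with random signs on separated cells, follow Yatchew [1997], Robins et al. [2009] and Kennedy et al. [2024]. The main step here is to bound the linear weights in sup-norm. An $L_1$ bound on the Kaplan–Meier weights then suffices, and they need no truncation.

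Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. Conditions and proofs are in the Appendix.

## 2 Two-step analysis procedure

Let the log failure times satisfy

$$T_i=X_i^\top\beta+g(U_i)+\varepsilon_i,\qquad g(u)=g_0+\sum_{k=1}^d g_k(u_k),\qquad i=1,\dots,n. \tag{1}$$

We observe independent copies of $(Y,\delta,X,U)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $X\in\mathbb R^p$. Put $S=\{j:\beta_j\ne0\}$, $s=|S|$, $\beta_{\min}=\min_{j\in S}|\beta_j|$ and $\ell=\log(ep)$.

The Kaplan–Meier weight of the $i$th ordered observation is

$$w_{(i)}=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}.$$

Let $w_i$ be the weight of subject $i$. Let $r_i(t)$ count the subjects other than $i$ with $Y_l\ge t$. Telescoping the product shows that almost surely, under condition (C2),

$$nw_i=\delta_i\Pi_i(Y_i),\qquad \Pi_i(t)=\prod_{l\ne i:\ \delta_l=0,\ Y_l\le t}\Big\{1+\frac1{r_i(Y_l)}\Big\}. \tag{2}$$

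We work with the vector $\hat Y$ whose entries are $\hat Y_i=\delta_iY_i\Pi_i(Y_i)$.

Let $B(u)$ be a vector of $D$ additive functions, such as splines. Write $\mathbf X$ and $\mathbf B$ for the matrices with rows $X_i^\top$ and $B(U_i)^\top$, and $\mathbf X_j$ for a column of $\mathbf X$. In the programs for weights below, ties are broken by least Euclidean norm.

### 2.1 Variable screening

Fix a bound $k\ge\max(s,1)$ on the number of active genes, and let $e_j$ be the $j$th unit vector. For each $j$, solve

$$u_j=\arg\min\big\{\|u\|_\infty:\ \mathbf B^\top u=0,\ \|\mathbf X^\top u/n-e_j\|_\infty\le1/(4k)\big\}. \tag{3}$$

Then compute

$$\bar\beta\in\arg\min_{h}\Big\{\max_j\frac{|u_j^\top(\hat Y-\mathbf Xh)|}{n}+\frac{\|h\|_1}{4k}\Big\}, \tag{4}$$

and keep $\bar S=\{j:|\bar\beta_j|>\lambda\}$. Both problems are linear programs.

### 2.2 Variable selection

Our second selector needs no bound on $s$. For $A\subseteq\{1,\dots,p\}$ and $v$ supported on $A$, define

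$$u(A,v)=\arg\min\big\{\|u\|_\infty:\ \mathbf B^\top u=0,\ \mathbf X_j^\top u/n=v_j\text{ for }j\in A\big\},$$

with $u(A,v)=0$ if the constraints are infeasible. Call $A$ *adequate* if

$$|u^\top\hat Y|/n\le\lambda|J|^{1/2}\|u\|_\infty,\qquad u=u(A\cup J,v), \tag{5}$$

for every nonempty $J\subseteq A^c$ and every $v$ with entries $\pm1$ on $J$ and zero elsewhere. Let $\hat S$ be an adequate set of smallest size. The full set is adequate, so $\hat S$ exists.

The coefficients are estimated by

$$\hat\beta_j=u(\hat S,e_j)^\top\hat Y/n\quad(j\in\hat S),\qquad \hat\beta_j=0\quad(j\notin\hat S).$$

Finally, when $U\in[0,1]^d$, regress $\hat Y-\mathbf X\hat\beta$ by least squares on additive linear splines with $M$ equal intervals per coordinate. Let $\hat g_k$ be the fitted components, centered to have integral zero.

## 3 Asymptotic results

Let $G$ be the distribution function of $C$, and put $\bar G=1-G$, $\bar H(t)=P(Y\ge t)$ and

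$$Y^*=\frac{\delta Y}{\bar G(Y)},\qquad R(t)=\int_{-\infty}^t\frac{dG}{\bar G\bar H}.$$

The following quantities measure the noise, the cost of not knowing $G$, and the approximation error:

$$\eta(x)=\inf_{z>0}\Big[\{xE(Y^{*2};|Y^*|\le z)\}^{1/2}+E(|Y^*|;|Y^*|>z)\Big],$$

$$\kappa_n=E\big[|T|\min\{1,(R(T)/n)^{1/2}\}\big],\qquad \rho_n=\inf_wE|g(U)-B(U)^\top w|.$$

Set $\nu_n(x)=\eta(x/n)+\kappa_n+\rho_n$. Conditions (C1)–(C3) in the Appendix require mean-zero errors, Stute's censoring condition, and a small-ball inequality with constant $a$. Put $K=2/a^2$.

**Theorem 1.** *Assume (C1)–(C3). There are constants $c,K_0>0$, depending only on $a$, with the following property. If $D\le cn$, $\ell\le n$ and $\beta_{\min}>2K\lambda>0$, there is an event $\Omega$ with*

$$P(\Omega^c)\le K_0\,\nu_n(\ell)/\lambda+e^{-cn}$$

*for which the following hold.*

*a. $\hat S=S$ on $\Omega$.*

*b. $E\{\|\hat\beta_J-\beta_J\|_2\,I_\Omega\}\le4K|J|^{1/2}\nu_n(1)$ for every $J\subseteq S$.*

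*c. If also (C5) holds with fixed constants, $P(\Omega)\to1$, $M^2=o(n)$ and $sM\le n$, then*

$$\|\hat g_k-g_k\|_{L_2}=O_p\big\{(M+s)^{1/2}\nu_n(1)+M^{-2}\big\},\qquad1\le k\le d.$$

Parts a and b impose no upper bound on the moments of $X$ and no lower bound on $\bar G$. The dimension $D$ enters the error only through $\rho_n$. No sparsity assumption is stated, because the signal condition already implies the one that is needed. On $\Omega$, any estimator refitted on $\hat S$, including Stute's, equals its oracle version.

Condition (C4) bounds the $q$th moment of $Y^*$ for some $q\in(1,2]$, and also bounds $E\{|T|R(T)^{1/2}\}$ if $q=2$. Write $q'=q/(q-1)$, so that $1/q'=1-1/q$.

**Corollary 1.** *Assume (C1)–(C4) with fixed constants, $D\le cn$, $\ell\le n$ and $\rho_n=O(n^{-1/2})$. Let $\lambda/(\ell/n)^{1/q'}\to\infty$ and $\beta_{\min}>2K\lambda$. Then $P(\hat S=S)\to1$, and $\hat\beta_j-\beta_j=O_p(n^{-1/q'})$ for each $j$. If also (C5) holds, $M\asymp n^{2/(5q')}$ and $s=O(M)$, then $\|\hat g_k-g_k\|_{L_2}=O_p(n^{-4/(5q')})$.*

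Under (C5), linear splines with any $D$ between $n^{1/4}$ and $cn$ give $\rho_n=O(n^{-1/2})$.

Let $\tau_T$ and $\tau_C$ be the upper endpoints of $T$ and $C$. Xia et al. [2016] allow two cases. If $\tau_T<\tau_C$ and $ET^2<\infty$, then (C4) holds with $q=2$. Their rate $n^{-2/5}$ is then replaced by $(\log p/n)^{1/2}$ for selection and by $n^{-1/2}$ for each coefficient. If $\tau_T=\tau_C=\infty$, a smaller $q$ may be needed.

For example, let $T$ be continuous with all moments finite, and let $\bar G(t)=P(T>t)^\theta$. Hölder's inequality gives (C4) for every $q\le2$ with $q<1+1/\theta$. The exponent $1/q'$ is therefore $1/2$ when less than half of the population is censored. Otherwise it can be any positive number below the uncensored fraction $1/(1+\theta)$.

The linear programs reach the same threshold in a smaller range of $s$.

**Theorem 2.** *Assume (C1)–(C3) and $k\ge\max(s,1)$, and let $b_X\ge1$. There are constants $c,K_0>0$, depending only on $a$ and $b_X$, with the following property. If $k^2\ell+D\le cn$, there is an event $\Omega'$ with*

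$$P(\Omega'^c)\le e^{-cn}+P\big(\max_j\|\mathbf X_j\|_2^2>b_Xn\big)$$

*on which (3) is feasible, and*

$$E\{\|\bar\beta-\beta\|_\infty I_{\Omega'}\}\le K_0\nu_n(\ell).$$

*Hence $\{j:|\beta_j|>2\lambda\}\subseteq\bar S\subseteq S$ on an event of probability at least $P(\Omega')-K_0\nu_n(\ell)/\lambda$. If $\beta_{\min}>2\lambda$, parts a–c of Theorem 1 hold for this event with $\bar S$ in place of $\hat S$.*

The estimator $\bar\beta$ uses neither $q$ nor the noise level.

We next drop additivity and allow $g$ to be merely $\alpha$-Hölder, as in (C6). For $d=1$ this is model (1) with a rough component. Let $B$ consist of the indicators of the $D=L^d\ge n$ congruent cubes that partition $[0,1]^d$. Only subjects that share a cube contribute, and their expected number is of order $n'=n^2/D$. For this result we split the sample and compute the products in (2) from $n-1$ held-out subjects.

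**Theorem 3.** *Assume (C1), (C2) and (C6), and let $\ell\le n'$. Define $\hat S$ by (5) with $\lambda n'/n$ in place of $\lambda$. There is $K_1$, depending only on the constants $a,b$ in (C6), such that $\beta_{\min}>K_1\lambda>0$ implies*

$$P(\hat S\ne S)\le K_1\{\eta(\ell/n')+\kappa_n+L^{-\alpha}\}/\lambda+K_1/n'.$$

*Suppose also that (C4) holds, $\ell=o(n)$, and $L=\lceil\max\{n^{1/d},(n^2/\ell)^{1/(\alpha q'+d)}\}\rceil$. Then $P(\hat S=S)\to1$ whenever $\beta_{\min}>K_1\lambda$ and $\lambda$ is of larger order than*

$$\Big(\frac{\ell}{n}\Big)^{1/q'}+\Big(\frac{\ell}{n^2}\Big)^{\alpha/(\alpha q'+d)}. \tag{6}$$

When $\log p$ grows more slowly than any power of $n$, the second term of (6) is negligible if $\alpha/d>1-1/q$ and dominant if $\alpha/d<1-1/q$. Heavier censoring thus lowers the smoothness at which confounder adjustment becomes free.

The rates in Corollary 1 and in (6) cannot be improved.

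**Theorem 4.** *Fix $q\in(1,2]$, $d\ge1$ and $\alpha\in(0,1]$. Let $n$ be large and $16\le p\le e^n$. Each statement below holds for some finite family of laws with a common $G$, which may depend on $n$ and $p$ and may be known. All these laws have $|T|\le3$ and $C$ independent of $(T,X,U)$. They satisfy (C1)–(C4) with an absolute constant $a$ and $\sigma=4$. They satisfy (C5) with $b=1$ in parts a–c, and (C6) with $b=2^d$ in parts a and d.*

*a. All members have $s=1$ and $\beta_{\min}=\frac12(\log p/n)^{1/q'}$. Every selector errs with probability at least $1/2$ under some member.*

*b. All members have $S=\{1\}$ and $\beta_1\ge1/4$. Every estimator of $\beta_1$ has error at least $n^{-1/q'}/4$ with probability at least $1/4$ under some member.*

*c. All members have $\beta=0$. Every estimator of $g_1$ has $L_2$ error at least $c_2n^{-4/(5q')}$ with probability at least $1/4$ under some member, where $c_2>0$ is absolute.*

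*d. All members have $s=1$ and $\beta_{\min}\ge\frac1{16}(\log p/n^2)^{\alpha/(\alpha q'+d)}$. Every selector errs with probability at least $1/2$ under some member.*

The responses in Theorem 4 are bounded, so the slow rates for $q<2$ are caused by censoring. Taking $q<5/3$ in part b shows that no estimator attains $n^{-2/5}$ uniformly over the laws allowed by Xia et al. [2016].

## 4 Concluding Remarks

The selector $\hat S$ takes exponential time in general. We have a polynomial-time guarantee only in the additive model and only for $s$ up to order $(n/\log p)^{1/2}$. The best choices of $\lambda$, $M$ and $L$ depend on $q$.

Our lower bounds are worst-case over the censoring law, and a particular $G$ may permit faster rates. We have not derived limit distributions or carried out numerical studies.

## References

Y. Baraud, S. Huet, and B. Laurent. Adaptive tests of linear hypotheses by model selection. *Annals of Statistics*, 31:225–251, 2003.

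H. Chai, Q. Zhang, J. Huang, and S. Ma. Inference for low-dimensional covariates in a high-dimensional accelerated failure time model. *Statistica Sinica*, 29:877–894, 2019.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44:2695–2725, 2016.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

X. Feng, J. Huang, Y. Jiao, and S. Zhang. $\ell_0$-regularized high-dimensional accelerated failure time model. arXiv:2002.03318, 2020.

T. R. Fleming and D. P. Harrington. *Counting Processes and Survival Analysis*. Wiley, 1991.

Y. Goldberg. Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991, 2019.

J. Hu and H. Chai. Adjusted regularized estimation in the accelerated failure time model with high dimensional covariates. *Journal of Multivariate Analysis*, 122:96–114, 2013.

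J. Huang, S. Ma, and H. Xie. Regularized estimation in the accelerated failure time model with high-dimensional covariates. *Biometrics*, 62:813–820, 2006.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909, 2014.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11:286–295, 1983.

A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. *IEEE Transactions on Information Theory*, 57:7818–7839, 2011.

E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52:793–816, 2024.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 12991–13008, 2015.

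H. Koul, V. Susarla, and J. Van Ryzin. Regression analysis with randomly right-censored data. *Annals of Statistics*, 9:1276–1288, 1981.

P. Li, R. Hu, Y. Ding, and Y. Xiao. A primal dual active set with continuation algorithm for $\ell_0$-penalized high-dimensional accelerated failure time model. arXiv:2502.12621, 2025.

S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522, 1990.

T. Okuno, S. Zheng, B. Chau, G. Li, J. J. Zhou, and H. Zhou. Debiased machine learning for partially linear accelerated failure time models. arXiv:2608.07841, 2026.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

W. Stute. Consistent estimation under random censorship when covariables are present. *Journal of Multivariate Analysis*, 45:89–103, 1993.

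Q. Sun, W.-X. Zhou, and J. Fan. Adaptive Huber regression. *Journal of the American Statistical Association*, 115:254–265, 2020.

A. Tajdini, J. C. H. Lee, J. Scarlett, and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

X. Xia, B. Jiang, J. Li, and W. Zhang. Low-dimensional confounder adjustment and high-dimensional penalized estimation for survival analysis. *Lifetime Data Analysis*, 22:547–569, 2016.

A. Yatchew. An elementary estimator of the partial linear model. *Economics Letters*, 57:135–143, 1997.

J. R. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*, 110:910–922, 2015.

## Appendix: Conditions and Proofs

The conditions are as follows, with constants $a\in(0,1]$ and $b\ge1$.

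**(C1)** $E|T|<\infty$ and $E(\varepsilon\mid X,U)=0$.

**(C2)** $T$ and $C$ are independent, and $P(T\le C\mid X,U,T)=P(T\le C\mid T)$. Moreover, $G$ is continuous and $\bar G(T)>0$ almost surely.

**(C3)** $P\{|v^\top X-f(U)|\ge a\}\ge a$ for every unit vector $v$ and every additive function $f$.

**(C4)** For some $q\in(1,2]$ and $\sigma<\infty$, $E\{|T|^q\bar G(T)^{1-q}\}\le\sigma^q$. If $q=2$, also $E\{|T|R(T)^{1/2}\}\le\sigma$.

**(C5)** $d$ is fixed, and $U$ has a density on $[0,1]^d$ with values in $[1/b,b]$. Each $g_k$ lies in the second-order Sobolev space, with $\int g_k=0$ and $\|g_k''\|_{L_2}\le b$. For unit $v$, $E(v^\top X)^2\le b$.

**(C6)** $d$ is fixed, and $U$ has a density on $[0,1]^d$ bounded by $b$. For some $\alpha\in(0,1]$, $|g(u)-g(u')|\le b\|u-u'\|_\infty^\alpha$. For all unit $v$ and real $t$, $P(|v^\top X-t|\ge a\mid U)\ge a$.

The first sentence of (C2) is the condition of Stute [1993].

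For a fixed law, compactness of the sphere shows that (C3) holds for some $a$ unless a nonzero linear combination of the genes is a limit in probability of additive functions of $U$. Thus (C3) is a quantitative identifiability condition. By the Paley–Zygmund inequality, the small-ball bounds in (C3) and (C6) hold whenever the conditional variance of $v^\top X$ given $U$ is uniformly bounded below and its conditional fourth central moment is uniformly bounded above.

Write $m_i=X_i^\top\beta+g(U_i)$, and let $\mathcal D$ be the $\sigma$-field generated by all $(X_i,U_i)$. By (C1) and (C2), the $Y_i^*$ are independent given $\mathcal D$ and have means $m_i$. The symbol $\lesssim$ hides constants that depend only on the constants allowed in the statement being proved.

The first lemma controls the Kaplan–Meier weights over their whole range.

**Lemma 1.** *Under (C1) and (C2), $E|\bar G(t)\Pi_i(t)-1|\le4\min\{1,(R(t)/n)^{1/2}\}$ whenever $\bar G(t)>0$. Consequently, $E|\hat Y_i-Y_i^*|\le4\kappa_n$.*

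*Proof.* Let $r=r_i$ and $\Lambda=-\log\bar G$, and let $N(t)$ count the censorings up to time $t$ among the other subjects. Then $\mathcal M=N-\int r\,d\Lambda$ is a martingale with predictable variation $\int r\,d\Lambda$ (Fleming and Harrington [1991]). The process $Z=\bar G\Pi_i$ is bounded by $n$ and satisfies

$$dZ=Z_-I(r>0)\,r^{-1}d\mathcal M-Z_-I(r=0)\,d\Lambda.$$

Hence $EZ(t)\le1$, which gives $E|Z(t)-1|\le2E\{1-Z(t)\}_+$. Since $\log(1+1/r)\ge1/(r+1)$,

$$1-Z(t)\le-\log Z(t)\le\Lambda(t)-\int_{-\infty}^t\frac{dN}{r+1}=\int_{-\infty}^t\frac{d\Lambda}{r+1}-\int_{-\infty}^t\frac{d\mathcal M}{r+1}.$$

The variable $r(u)$ is binomial with parameters $n-1$ and $\bar H(u)$, so $E\{r(u)+1\}^{-1}\le\{n\bar H(u)\}^{-1}$. The first integral on the right therefore has mean at most $R(t)/n$, and the second has second moment at most $R(t)/n$. Thus

$$E\{1-Z(t)\}_+\le\min\{1,\ R(t)/n+(R(t)/n)^{1/2}\}\le2\min\{1,(R(t)/n)^{1/2}\}.$$

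Finally, $\hat Y_i-Y_i^*=Y_i^*\{Z(T_i)-1\}$, the process $Z$ is independent of subject $i$, and $E(|Y_i^*|\mid T_i)=|T_i|$. □

**Lemma 2.** *Assume (C1) and (C2). Then $\eta(x)\ge x^{1/2}E|T|$ for $x\le1$, and $\kappa_n\le\eta\{\log(en)/n\}$. Under (C4), $\eta(x)\le2\sigma x^{1/q'}$ and $\kappa_n\le c_q\sigma n^{-1/q'}$, where $c_q$ depends only on $q$.*

*Proof.* The first claim follows from Jensen's inequality and $E|Y^*|=E|T|$. Under (C4) we have $E|Y^*|^q\le\sigma^q$, and the choice $z=\sigma x^{-1/q}$ bounds each term of $\eta(x)$ by $\sigma x^{1/q'}$.

Since $\bar H(u)=P(T\ge u)\bar G(u)$,

$$R(t)\le\frac1{P(T\ge t)}\int_{-\infty}^t\frac{dG}{\bar G^2}\le\frac1{\bar H(t)}. \tag{A.1}$$

Hence $\kappa_n\le E\{|Y^*|\psi(\bar H(Y))\}$, where $\psi(x)=\min\{1,(nx)^{-1/2}\}$. Because $P\{\bar H(Y)\le x\}\le x$ and $\psi$ is nonincreasing,

$$E\psi^2(\bar H(Y))\le\frac{\log(en)}n,\qquad E\psi^{q'}(\bar H(Y))\le\frac{q'}{(q'-2)n}\quad(q<2).$$

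Splitting at $|Y^*|=z$ and applying the Cauchy–Schwarz inequality to the bounded part gives the general bound on $\kappa_n$. Hölder's inequality gives the last claim for $q<2$. For $q=2$ it is immediate from (C4). □

Since $E|Y^*|<\infty$, $\eta(x)\to0$ as $x\to0$. So under any fixed law satisfying (C1) and (C2), both $\eta(1/n)$ and $\kappa_n$ tend to zero.

If $\tau_T<\tau_C$ and $ET^2<\infty$, then $\bar G(T)$ is bounded away from zero, and (A.1) bounds $R(T)$ by a multiple of $1/\bar F(T)$, where $\bar F(t)=P(T\ge t)$. As $T$ is bounded above and $E\bar F(T)^{-1/2}\le2$, condition (C4) holds with $q=2$.

**Lemma 3.** *Assume (C1) and (C2).*

*a. Let $x\ge1$. For each $h\ge1$, let $\mathcal U_h$ be a family of at most $e^{hx}$ vectors, each $\mathcal D$-measurable with $\|u\|_\infty\le h^{-1/2}$ and $\mathbf B^\top u=0$. Then*

$$E\sup_{h}\max_{u\in\mathcal U_h}|u^\top(\hat Y-\mathbf X\beta)|/n\lesssim\nu_n(x).$$

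*b. If $Q$ is a $\mathcal D$-measurable matrix whose $n$ rows have Euclidean norm at most one, then $E\|Q^\top(\hat Y-m)\|_2/n\le2\eta(1/n)+4\kappa_n$.*

*Proof.* Fix $z$ and $w$. Put $Y_i'=Y_i^*I(|Y_i^*|\le z)$ and $Y_i''=Y_i^*-Y_i'$. Then

$$\hat Y-\mathbf X\beta-\mathbf Bw=\{Y'-E(Y'\mid\mathcal D)\}+\{Y''-E(Y''\mid\mathcal D)\}+(\hat Y-Y^*)+(m-\mathbf X\beta-\mathbf Bw). \tag{A.2}$$

After division by $n$, the last three terms have expected $\ell_1$ norms at most $2E|Y_1''|$, $4\kappa_n$ and $E|g(U)-B(U)^\top w|$. These bound their contributions in part a.

For the first term, symmetrize conditionally on $\mathcal D$ with independent signs $\xi_i$, at the cost of a factor two. Given the data, Hoeffding's inequality shows that for $y^2\ge4x$,

$$P_\xi\Big\{\sup_h\max_{u\in\mathcal U_h}\Big|\sum_i\xi_iu_iY_i'\Big|>y\|Y'\|_2\Big\}\le\sum_{h\ge1}2e^{h(x-y^2/2)}\le4e^{-y^2/4}.$$

The contribution of this term is therefore $\lesssim x^{1/2}E\|Y'\|_2/n\le\{(x/n)EY_1'^2\}^{1/2}$. Minimizing over $z$ and $w$ proves part a.

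For part b, only the first three terms of (A.2) occur. Conditional independence gives $E\|Q^\top\{Y'-E(Y'\mid\mathcal D)\}\|_2^2\le nEY_1'^2$. The other two terms are bounded using $\|Q^\top y\|_2\le\|y\|_1$. □

The next two lemmas produce bounded weights.

**Lemma 4.** *Let $(W_i,V_i)\in\mathbb R^p\times\mathbb R^D$, $i\le N$, be independent, with $D\ge0$. Suppose $P(|v^\top W_i+w^\top V_i|\ge a)\ge a$ for all $i$, all unit $v$ and all $w$. There is $c_0=c_0(a)>0$ such that, if $k\ell+D\le c_0N$, then with probability at least $1-e^{-c_0N}$,*

$$\frac1N\sum_i|v^\top W_i+w^\top V_i|\ge\frac{a^2}2\|v\|_2\qquad\text{for all $k$-sparse $v$ and all $w$.}$$

*Proof.* We may assume $1\le k\le p$. Fix a support of size $k$. The sets $\{|v^\top W+w^\top V|\ge a\}$ are unions of two half-spaces, so their VC dimension is $\lesssim k+D$. By symmetrization and chaining, which use only independence, the expected uniform deviation of their empirical frequencies from their means is $\lesssim\{(k+D)/N\}^{1/2}$ (Devroye and Lugosi [2001], Chapters 3–4). This is at most $a/4$ for small $c_0$.

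By the bounded differences inequality, the deviation exceeds $a/2$ with probability at most $e^{-Na^2/8}$. Take a union bound over the at most $p^k$ supports, with $c_0\le a^2/16$. Outside the exceptional event, for every unit $k$-sparse $v$ and every $w$, at least $aN/2$ of the summands are at least $a$. Homogeneity completes the proof. □

**Lemma 5.** *Let $K',\mu\ge0$, and suppose that $v^\top h\le K'\|\mathbf X_Ah+\mathbf Bw\|_1/n+\mu\|h\|_1$ for all $h$ and $w$. Then some $u$ satisfies $\|u\|_\infty\le K'$, $\mathbf B^\top u=0$ and $\|\mathbf X_A^\top u/n-v\|_\infty\le\mu$.*

*Proof.* The right side of the hypothesis is the support function of the compact convex set

$$\{(\mathbf X_A^\top u/n+y,\ \mathbf B^\top u/n):\ \|u\|_\infty\le K',\ \|y\|_\infty\le\mu\}.$$

By separation, this set contains $(v,0)$. □

*Proof of Theorem 1.* We may assume $K_0\nu_n(\ell)<\lambda$, since otherwise $\Omega$ can be empty.

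**Step 1: the design.** By (C1), (C3) and the signal condition,

$$E|T|\ge E|m_1|\ge a^2\|\beta\|_2\ge4s^{1/2}\lambda.$$

Lemma 2 then gives

$$s\ell/n\le\{\eta(\ell/n)/(4\lambda)\}^2\le(4K_0)^{-2}. \tag{A.3}$$

For large $K_0$ and small $c$, we therefore have $2s\ell+D\le c_0n$. By Lemma 4, there is $\Omega_0\in\mathcal D$ with $P(\Omega_0^c)\le e^{-cn}$ on which

$$\|v\|_2\le K\|\mathbf Xv+\mathbf Bw\|_1/n\qquad\text{for all $2s$-sparse $v$ and all $w$.} \tag{A.4}$$

Apply Lemma 5 with $\mu=0$ and $K'=K\|v\|_2$. On $\Omega_0$, the program for $u(A,v)$ is feasible whenever $|A|\le2s$, and $\|u(A,v)\|_\infty\le K\|v\|_2$.

**Step 2: selection.** Consider the nonzero vectors $u=u(A\cup J,v)$ with $|J|=h\ge1$ of the following two kinds.

- (i) $A=S$, $J\subseteq S^c$, and $v$ is any sign vector on $J$.
- (ii) $|A|\le s$, $J=S\setminus A$, and $v$ is the sign vector of $\beta$ on $J$.

There are at most $(2p)^h$ vectors of the first kind. In the second kind $|A\setminus S|\le h$, so there are at most $p^h(p+1)^h$. The total is at most $e^{2h\ell}$.

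Let $\mathcal U_h$ contain the normalized vectors $u/(h^{1/2}\|u\|_\infty)$. Let $\Omega_1$ be the event that every vector of either kind satisfies

$$|u^\top(\hat Y-\mathbf X\beta)|/n\le\lambda h^{1/2}\|u\|_\infty.$$

Lemma 3a, Markov's inequality and $\nu_n(2\ell)\le2^{1/2}\nu_n(\ell)$ give $P(\Omega_1^c)\le K_0\nu_n(\ell)/\lambda$. Put $\Omega=\Omega_0\cap\Omega_1$.

In case (i), $u^\top\mathbf X\beta=0$. Hence $S$ is adequate on $\Omega$.

Now let $A\ne S$ and $|A|\le s$. Then $J=S\setminus A$ is nonempty. On $\Omega$, the corresponding vector in (ii) has $\|u\|_\infty\le Kh^{1/2}$, so

$$u^\top\mathbf X\beta/n=\|\beta_J\|_1>2K\lambda h\ge2\lambda h^{1/2}\|u\|_\infty.$$

Thus $A$ violates (5). It follows that $S$ is the unique smallest adequate set, which proves part a.

**Step 3: coefficients.** Let $J\subseteq S$ be nonempty. Let $Q$ have columns $u(S,e_j)I_{\Omega_0}/(K|J|^{1/2})$ for $j\in J$. Its rows have norm at most one. On $\Omega$, for every $w$,

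$$\hat\beta_J-\beta_J=K|J|^{1/2}Q^\top\{(\hat Y-m)+(m-\mathbf X\beta-\mathbf Bw)\}/n.$$

Lemma 3b and the definition of $\rho_n$ give part b.

**Step 4: confounder effects.** For an additive $f=f_0+\sum_kf_k$ with $\int f_k=0$, condition (C5) gives

$$Ef(U)^2\asymp f_0^2+\sum_k\|f_k\|_{L_2}^2. \tag{A.5}$$

A linear spline on $M$ equal intervals satisfies $\|f_k\|_\infty^2\le4M\|f_k\|_{L_2}^2$. Hence an $L_2(P)$-orthonormal basis $\phi$ of the additive spline space satisfies $\sup_u\|\phi(u)\|_2^2\lesssim M$.

Let $\Phi$ have rows $\phi(U_i)^\top$, and put $\hat\Sigma=\Phi^\top\Phi/n$. Then $E\|\hat\Sigma-I\|_F^2\lesssim M^2/n\to0$. Linear interpolation gives $\gamma$ with $E\{g(U)-\phi(U)^\top\gamma\}^2\lesssim M^{-4}$. On $\Omega$, the least squares coefficients $\hat\gamma$ satisfy

$$\hat\Sigma(\hat\gamma-\gamma)=\frac{\Phi^\top(\hat Y-m)}n+\frac{\Phi^\top(m-\mathbf X\beta-\Phi\gamma)}n-\frac{\Phi^\top\mathbf X_S}n(\hat\beta_S-\beta_S).$$

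The first term is $O_p\{M^{1/2}\nu_n(1)\}$ by Lemma 3b. The second is $O_p(M^{-2})$.

For the third, the mean of $\Phi^\top\mathbf X_S/n$ has operator norm at most $b^{1/2}$. Its deviation from the mean has expected squared Frobenius norm $\lesssim Ms/n\le1$. By part b, the third term is therefore $O_p\{s^{1/2}\nu_n(1)\}$. Part c follows from (A.5). □

Corollary 1 follows by inserting the bounds of Lemma 2.

*Proof of Theorem 2.* Put $\mu=1/(4k)$ and $N=\lceil b_XK^2/\mu^2\rceil$. Let $\Omega'$ be the event that $\max_j\|\mathbf X_j\|_2^2\le b_Xn$ and that (A.4) holds for all $(N+1)$-sparse vectors. Lemma 4 gives the stated probability.

We show that (3) is feasible on $\Omega'$ by Maurey's sampling argument. Fix $j$ and $h\in\mathbb R^p$, and write $h'=h-h_je_j$. Average $N$ independent vectors, each equal to $\|h'\|_1\operatorname{sign}(h_l)e_l$ with probability $|h'_l|/\|h'\|_1$, and add $h_je_j$. If $h'=0$, simply take $h$.

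The resulting vector $\tilde h$ is $(N+1)$-sparse, has $\tilde h_j=h_j$, and satisfies $E\|\mathbf X(\tilde h-h)\|_2^2/n\le b_X\|h\|_1^2/N$. For some realization and every $w$, therefore,

$$|h_j|\le K\|\mathbf X\tilde h+\mathbf Bw\|_1/n\le K\|\mathbf Xh+\mathbf Bw\|_1/n+\mu\|h\|_1.$$

By Lemma 5, (3) is feasible and $\|u_j\|_\infty\le K$.

Let $\Gamma$ have rows $u_j^\top\mathbf X/n$, so that the entries of $\Gamma-I$ are bounded by $\mu$. Put $\Delta=\max_j|u_j^\top(\hat Y-\mathbf X\beta)|/n$ and $h=\bar\beta-\beta$. Comparing the values of (4) at $\bar\beta$ and $\beta$ gives

$$\|\Gamma h\|_\infty\le2\Delta+\mu(\|h_S\|_1-\|h_{S^c}\|_1).$$

Consequently,

$$\|h\|_\infty\le\|\Gamma h\|_\infty+\mu\|h\|_1\le2\Delta+2\mu\|h_S\|_1\le2\Delta+\|h\|_\infty/2.$$

Thus $\|h\|_\infty\le4\Delta$, and $E(\Delta I_{\Omega'})\lesssim\nu_n(\ell)$ by Lemma 3a. Markov's inequality gives the inclusions. Steps 3 and 4 above use only correct selection and (A.4) for $s$-sparse vectors, so they apply to $\bar S$. □

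*Proof of Theorem 3.* We may assume $n\ge2b$, since otherwise the bound is trivial for large $K_1$. Let $p_t\le b/D$ be the probability of cube $t$, and let $N$ count the cubes that contain at least two subjects. Then

$$EN\ge\sum_t\binom n2p_t^2(1-p_t)^{n-2}\ge\tfrac14e^{-2b}n^2\sum_tp_t^2\ge\tfrac14e^{-2b}n'.$$

Multinomial counts are negatively associated (Joag-Dev and Proschan [1983]), so $\operatorname{Var}N\le EN$. With $c_1=e^{-2b}/8$, Chebyshev's inequality gives $P(N<c_1n')\lesssim1/n'$.

We may assume $K_1\eta(\ell/n')<\lambda$. The argument for (A.3), with $n'$ in place of $n$, then gives $2s\ell\le c_0c_1n'$ for large $K_1$.

Condition on all the $U_i$, and choose one pair $(i,i')$ from each of the $N$ cubes. The differences $X_i-X_{i'}$ are independent. By (C6) they satisfy the hypothesis of Lemma 4 with no $V$ component. Moreover,

$$\|\mathbf Xv+\mathbf Bw\|_1\ge\sum_{\text{pairs}}|v^\top(X_i-X_{i'})|.$$

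So, except with probability $\lesssim1/n'$, inequality (A.4) holds with $K$ replaced by $Kn/(c_1n')$.

Let $\mathcal I$ be the set of subjects that share a cube with another subject. Every $u$ with $\mathbf B^\top u=0$ vanishes outside $\mathcal I$. Given subject $i$ and the held-out sample, $i\in\mathcal I$ has probability at most $bn'/n$.

Now restrict the norms in the proof of Lemma 3a to $\mathcal I$. The three expected $\ell_1$ norms and $E\|Y'\|_2^2$ each acquire the factor $bn'/n$. Also $\rho_n\le bL^{-\alpha}$. The expected supremum in that lemma, with $x=2\ell$, is therefore

$$\lesssim\frac{n'}n\{\eta(\ell/n')+\kappa_n+L^{-\alpha}\}.$$

Step 2 of the proof of Theorem 1 now applies with threshold $\lambda n'/n$. Its signal condition becomes $\beta_{\min}>2K\lambda/c_1$. This proves the probability bound.

For the stated $L$, both $(\ell/n')^{1/q'}$ and $L^{-\alpha}$ are bounded by a multiple of (6), which tends to zero. In particular $n'/\ell\to\infty$. Lemma 2 completes the proof. □

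*Proof of Theorem 4.* All four parts use one construction. Choose a function $\pi(U)\in[0,1]$ with mean $\bar\pi>0$, a function $f(X,U)\in[-1/2,1/2]$, and $\theta\in\{0,1/2\}$. The genes take values $\pm1$.

Given $(X,U)$, independently draw $\chi\sim\text{Bernoulli}\{\pi(U)\}$ and a sign $\zeta$ with mean $f(X,U)$. Put

$$T=(1-\chi)\,\theta(X_1-1)+\chi(2+\zeta).$$

Independently, let $C$ be uniform on $(4,5)$ with probability $\gamma=\bar\pi^{1/(q-1)}$, and uniform on $(0,1)$ otherwise. Then

$$E(T\mid X,U)=\theta\{1-\pi(U)\}(X_1-1)+\pi(U)(2+f),$$

$$E\{|T|^q\bar G(T)^{1-q}\}\le1+3^q\bar\pi\gamma^{1-q}\le4^q.$$

We have $R(T)=0$ when $\chi=0$. When $\chi=1$, (A.1) gives $R(T)=R(1)\le(\bar\pi\gamma)^{-1}$. Hence $E\{|T|R(T)^{1/2}\}\le3$ if $q=2$, and (C4) holds.

The data depend on $\zeta_i$ only when $\chi_i=1$ and $C_i>4$. This event has probability $\bar\pi\gamma=\bar\pi^{q'}$. The Kullback–Leibler divergence from a sign with mean $f$ to a fair sign is at most $f^2\le1/4$. Therefore

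$$\mathrm{KL}(P_f^n\,\|\,P_0^n)\le n\bar\pi^{q'}/4. \tag{A.6}$$

We use two standard facts (Tsybakov [2009], Chapter 2).

- If $p\ge16$ laws each have divergence at most $(\log p)/4$ to a common law, Fano's inequality gives average identification error at least $1/2$.
- If two laws have divergence at most $1/4$, Pinsker's inequality shows that every test errs with probability at least $1/4$ under one of them.

In parts a–c, the genes are independent fair signs and $U$ is independent of them and uniform on $[0,1]^d$. The small-ball conditions then hold with an absolute constant.

For part a, take $\theta=0$, $\pi\equiv(\log p/n)^{1/q'}$, and $f=X_j/2$ for $j=1,\dots,p$. The $j$th law has $\beta=\pi e_j/2$ and constant $g$. Apply (A.6) and the first fact.

For part b, take $\theta=1/2$, $\pi\equiv n^{-1/q'}$, and $f=0$ or $f=X_1/2$. The two values of $\beta_1$ are $(1-\pi)/2$ and $1/2$. Apply (A.6) and the second fact.

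For part c, fix a nonzero smooth function $\varphi$ supported on $[0,1]$, with $0\le\varphi\le1$ and $\|\varphi''\|_{L_2}\le2/5$. Take $\theta=0$ and $\pi(u)=t^{-3/2}\varphi(tu_1)$. Choose $t\ge1$ so that $\bar\pi=t^{-5/2}\int\varphi=n^{-1/q'}$, and let $f\equiv0$ or $f\equiv1/2$.

Then $g_1=(2+f)(\pi-\bar\pi)$ satisfies $\|g_1''\|_{L_2}\le1$. The two versions of $g_1$ are at distance at least

$$(t^{-2}\|\varphi\|_{L_2}-\bar\pi)/2\asymp n^{-4/(5q')}.$$

Apply (A.6) and the second fact.

For part d, put $L=\lceil(n^2/\log p)^{1/(\alpha q'+d)}\rceil$, $\pi\equiv\frac34L^{-\alpha}$ and $\theta=0$. Partition $[0,1]^d$ into $L^d$ cubes. Let $U$ be uniform on the union of the concentric cubes of half the side length, so that its density is at most $2^d$.

Given signs $\omega_{jt}$, and given that $U$ is in cube $t$, let the genes be independent signs with means $\omega_{jt}/2$. The conditional small-ball bound again holds with an absolute constant. Under hypothesis $j$, put

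$$f=(X_j-2\omega_{jt})/6.$$

Then $\beta=\pi e_j/6$, which has the required size.

On the support of $U$, the confounder effect equals $2\pi-(\pi/3)\sum_t\omega_{jt}\varphi_t(u)$. Here $\varphi_t(u)$ is the minimum of $1$ and $4L$ times the sup-norm distance from $u$ to the complement of cube $t$. The sum is bounded by one and is $4L$-Lipschitz. Hence $g$ has Hölder constant at most $4\pi L^\alpha/3=1$.

Let $\bar P_j$ be the law of the sample averaged over independent fair signs $\omega$. Define $\bar P_0$ in the same way with $f=0$. The variables $(X_i,U_i,\chi_i,C_i)_{i\le n}$ have the same law under all these mixtures. Given them, the signs $\zeta_i$ from different cubes are independent.

In a cube with a single subject, the conditional mean of $\omega_{jt}$ is $X_j/2$. The conditional mean of $f$ is then zero, so this cube contributes no divergence. In any other cube, convexity bounds the divergence by $1/4$ for each observed $\zeta_i$. A subject shares its cube with probability at most $n/L^d$. Therefore

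$$\mathrm{KL}(\bar P_j\,\|\,\bar P_0)\le\frac{n^2\pi^{q'}}{4L^d}\le\frac{\log p}4.$$

The first fact gives error probability at least $1/2$ under some $\bar P_j$, and hence under one of its components. □
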